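# Random Inspection of Contracts Makes Competitive Data Markets Efficient under Passive Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data aggregator who cannot observe effort can fine each data source for disagreeing with her peers. These contracts are efficient when there is one aggregator. Westenbroek, Dong, Ratliff and Sastry showed that with several aggregators, equilibria may be inefficient or may not exist. They called for mechanisms that handle moral hazard and non-rivalrous data together.

We show that the same contracts suffice if one changes who sees them. Offers are private, and each source inspects an aggregator's offer to a peer with probability equal to that aggregator's share of her exposure to the peer's noise. We consider pure equilibria with risk neutrality, commonly known primitives, passive beliefs, unrestricted fixed fees, and losses that are convex and non-increasing in effort. For any number of aggregators, an equilibrium exists and every equilibrium is socially optimal. Among continuous rules that depend only on the incentives offered to the inspecting source, this is the only one that guarantees an equilibrium within a bounded factor of the optimum. Efficiency extends to a common smooth peer score, convex and strictly decreasing in a source's own effort, when efforts are bounded and incentives can be revised after inspection. In that setting, existence holds under a bound on how strongly efforts interact.

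## I. Introduction

Accurate data takes effort to produce, and a buyer can rarely observe that effort. A standard remedy compares each source's reading with a prediction made from the other readings. Cai, Daskalakis and Papadimitriou [2] showed that a single aggregator can buy the socially optimal efforts at cost in this way.

The same reading, however, can be sold many times. Westenbroek, Dong, Ratliff and Sastry [1] found that when several aggregators use these contracts, their incentives amplify one another. The outcome is inefficient as soon as one source's payment depends on another's effort, and strong dependence destroys equilibrium. This dependence is also what makes the contracts work, so the defect appears to be built in.

We show that it comes from the assumption that offers are public. Suppose an aggregator induces source $s$ to work harder. A peer $l$ is now compared with a better prediction, and pays smaller fines to *every* aggregator. If $l$ knows this, the first aggregator can capture the whole gain by cutting $l$'s fee, including the part that his rivals finance. He therefore buys too much effort. If $l$ does not know, he finances his own part and recovers nothing, so he buys too little.

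Now suppose that $l$ finds out with probability equal to his share of the gain. In expectation he recovers exactly what he finances. We call this rule *proportional inspection*. It can be computed from the contracts offered to $l$, and it needs no subsidy and no knowledge of losses or effort costs.

Our results concern pure equilibria among risk-neutral parties who know the primitives. Losses are convex and non-increasing in effort, and fixed fees are unrestricted. Sources hold *passive beliefs*: an unexpected offer does not change what they expect about things they have not seen.

1. **Efficiency (Theorem 1).** Under proportional inspection, equilibria exist, and the equilibrium efforts are exactly the socially optimal ones. There is no restriction on the number of aggregators or the strength of the coupling between payments.
2. **Uniqueness of the rule (Theorem 2).** Every other continuous rule based on the inspecting source's own incentives fails in the worst case. For any $R$, there are demands and effort functions for which it has no equilibrium within a factor $R$ of the optimum.
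3. **Interacting efforts (Theorem 3).** Suppose efforts are bounded, all aggregators use one smooth score that is convex and strictly decreasing in own effort, and incentives may be revised after inspection. Then every equilibrium without revision on the equilibrium path is efficient. One exists under a curvature condition that does not involve the number of aggregators.

Section II reviews related work and Section III sets up the market. Section IV proves the first two results and examines the assumption on beliefs. Section V proves the third, and Section VI concludes. The Appendix treats non-negative payments and offers that risk refusal.

## II. Related Literature

The closest work is [1] and its precursor [3], from which we take the market. Wadhwa and Dong [4] showed that standard refinements cannot determine how the aggregators divide the bill. These papers assume public offers. We resolve the problems of existence and efficiency, while the division of the bill remains indeterminate.

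A second line of work introduces a central party that sets payments. Examples are the VCG contracts of Alon et al. [5], the marketplace for mean estimation of Chen, Clinton and Kandasamy [6], and the brokered contracts of Shi, Lavi and Zhang [7]. The papers [5] and [7] allow private values, which we do not. In our market the aggregators keep writing their own contracts, and the designer controls only information.

A third line studies decentralized contracting. Bernheim and Whinston [8] showed that offers reflecting the principals' own marginal values support efficient outcomes with a single agent. Lemma 2 below is a version of this idea, which goes back to Lindahl's prices for public goods. Prat and Rustichini [9] showed that new inefficiencies arise with several principals and several agents.

The contrast between public and secret offers is classical for one principal [10], [11]. We take passive and wary beliefs from McAfee and Schwartz [10]. Rey and Vergé [12] observed that changing several secret offers at once can destroy an equilibrium with passive beliefs, and the second half of the proof of Theorem 2 uses a deviation of that kind. Buffa, Liu and White [13] study who should observe contracts inside one organization. Maier and Ottaviani [14] study principals who share performance signals about one agent. We know of no earlier appearance of proportional inspection or of its characterization.

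## III. Data Market Preliminaries

### A. Overview

The sources are $\mathcal S=\{1,\dots,N\}$ and the aggregators are $\mathcal B=\{1,\dots,M\}$. Source $s$ produces an unbiased reading $y_s$ of an unknown function at a known point $x_s$, and delivers it to every aggregator. Noise is independent across sources, and a source affects her reading only through her effort. All parties are risk-neutral, and the primitives below are common knowledge.

The market has three stages.

1. Each aggregator privately offers each source a *slope*, the weight of her fine.
2. Each source is shown a random selection of the slopes offered to her peers. Each aggregator learns which of his own slopes she saw, and quotes her a fixed *fee*.
3. Sources exert effort, readings are delivered, and payments are made.

### B. Strategic Data Sources

Source $s$ chooses effort $e_s\in\mathcal E_s$, and her reading has variance $\sigma_s^2(e_s)$. Her utility is her expected payment minus $e_s$.

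**Assumption 1.** Each $\mathcal E_s$ is $[0,\infty)$ or $[0,e_s^{\max}]$ with $e_s^{\max}>0$. Each $\sigma_s^2$ is twice continuously differentiable, with negative first derivative and positive second derivative.

Bounded and unbounded effort sets may occur together. We write $\mathcal E=\prod_s\mathcal E_s$.

### C. Strategic Data Aggregators

Aggregator $b$ minimizes a loss $G^b(e)$ plus his expected payments.

**Assumption 2.** Each $G^b:\mathcal E\to\mathbb R_{\ge0}$ is convex, continuously differentiable, and non-increasing in every coordinate.

In [1], the estimation and competition terms combine into
$$G^b(e)=\sum_s\gamma_s^b\sigma_s^2(e_s),\qquad \gamma_s^b>0 .$$
We call such losses *linear* and call $\gamma_s^b$ a *demand*. Assumption 2 also covers the mean squared error of optimally weighted least squares, provided the precisions $1/\sigma_s^2$ are finite and concave.

The social cost is
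$$\mathcal L(e)=\sum_bG^b(e)+\sum_se_s .$$
It attains its minimum, since it is continuous and at least $\sum_se_s$. Its minimizers are called *efficient*.

### D. Structure of Payment Contracts

As in [1], [2], aggregator $b$ pays source $l$
$$c_l^b-a_l^b\big(y_l-\hat f^{\,b}_{-l}(x_l)\big)^2,$$
where $c_l^b\in\mathbb R$ is the fee, $a_l^b\ge0$ is the slope, and $\hat f^{\,b}_{-l}$ is computed without $y_l$. For the separable estimators of [1], the expected payment is
$$c_l^b-a_l^b\Big(\sigma_l^2(e_l)+\sum_{s\ne l}\xi_{ls}^b\,\sigma_s^2(e_s)\Big). \tag{1}$$
We allow arbitrary coupling coefficients $\xi_{ls}^b\ge0$.

Write $a_l=(a_l^b)_b$ and $a^b=(a_l^b)_l$. Bold letters denote sums over aggregators, so that
$$\mathbf a_l=\sum_ba_l^b,\qquad \mathbf a_l^{-b}=\mathbf a_l-a_l^b,\qquad \boldsymbol\gamma_l=\sum_b\gamma_l^b .$$

By (1), a source with total slope $t$ minimizes $e_s+t\sigma_s^2(e_s)$, whatever she believes about her peers. Let $\mathcal A_s$ be the range of the increasing map $e_s\mapsto-1/(\sigma_s^2)'(e_s)$. It is an interval with endpoints $0<\underline a_s<\overline a_s\le\infty$. The inverse map $\mu_s:\mathcal A_s\to\mathcal E_s$ gives her effort, and $v_s(t)=\sigma_s^2(\mu_s(t))$ gives her variance. Her first-order condition implies
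$$\mu_s'(t)=-t\,v_s'(t)>0. \tag{2}$$
Following [1], we require $\mathbf a_s\in\mathcal A_s$.

### E. Inspection Rules

The *exposure* of $l$ to a peer $s$ is
$$w_{ls}(a_l)=\sum_ja_l^j\xi_{ls}^j .$$
This is what $l$ loses in expectation per unit of variance in $y_s$.

Let $T_l^b\subseteq\mathcal S\setminus\{l\}$ be the random set of peers $s$ for which $l$ is shown $a_s^b$. These sets are independent across $b$, and their distribution depends only on $a_l$. The selection itself thus tells $l$ nothing about unseen offers. Only its marginals will matter.

**Definition 1.** An *inspection rule* specifies the probabilities $\pi_{ls}^b(a_l)=\Pr(s\in T_l^b)$. Its *excess* is
$$D_{ls}^b(a_l)=\pi_{ls}^b(a_l)\,w_{ls}(a_l)-a_l^b\xi_{ls}^b .$$
The rule is *continuous* if every $D_{ls}^b$ is continuous on $\mathbb R_{\ge0}^M$. It is *proportional* if every $D_{ls}^b$ vanishes, that is, if
$$\pi_{ls}^b(a_l)=\frac{a_l^b\xi_{ls}^b}{\sum_ja_l^j\xi_{ls}^j}\qquad\text{whenever }w_{ls}(a_l)>0 .$$

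Public offers correspond to $\pi\equiv1$ and secret offers to $\pi\equiv0$. If all aggregators score with the same estimator, proportional inspection is especially simple: show $l$ all of $b$'s slopes with probability $a_l^b/\mathbf a_l$.

### F. Formulation of the Aggregator Optimization Problem

A profile $(c,a)$ consists of slopes $a_l^b$ and fee schedules $c_l^b(T_l^b)$. Fix a profile, and suppose that $b$ instead uses slopes $\alpha\ge0$ and fees $\varphi_l(\cdot)$. Put $t_s=\alpha_s+\mathbf a_s^{-b}$. We call $\alpha$ *admissible* if $t_s\in\mathcal A_s$ for all $s$.

Under passive beliefs, a source assumes that unseen slopes are those of the profile. After seeing the set $T$ of $b$'s offers, she assigns to peer $s$ the variance
$$\hat v_s(T)=\begin{cases}v_s(t_s),&s\in T,\\ v_s(\mathbf a_s),&s\notin T.\end{cases}$$

Individual rationality (IR) must hold after every inspection outcome, including those of probability zero. Put $\underline c_l^j=\min_Tc_l^j(T)$. The requirement is that, for all $l$ and $T$,
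$$\varphi_l(T)+\sum_{j\ne b}\underline c_l^j\ \ge\ \mu_l(t_l)+t_lv_l(t_l)+\sum_{s\ne l}w_{ls}(\alpha_l,a_l^{-b})\,\hat v_s(T). \tag{3}$$

Problem $P_b(c,a)$ is to minimize $b$'s loss plus his true expected payments, over admissible $\alpha$ and fees satisfying (3).

**Definition 2.** A profile $(c,a)$ is an *equilibrium* if $(c^b,a^b)$ solves $P_b(c,a)$ for every $b$.

For public offers this is the generalized Nash equilibrium of [1], with one difference: [1] also requires each expected payment to be non-negative. Appendix A restores that constraint.

### G. Reformulation of the Aggregator Optimization Problem

We now eliminate the fees. For admissible $\alpha$, write $\mu(t)=(\mu_s(t_s))_s$ and define
$$Q_l^b(\alpha)=\mu_l(t_l)+\mathbf a_l^{-b}v_l(t_l)+\sum_{s\ne l}D_{ls}^b(\alpha_l,a_l^{-b})\big(v_s(t_s)-v_s(\mathbf a_s)\big), \tag{4}$$
$$K^b(\alpha)=G^b(\mu(t))+\sum_lQ_l^b(\alpha). \tag{5}$$

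**Lemma 1.** *Under any inspection rule, the least expected payment from $b$ to $l$ compatible with (3) is $Q_l^b(\alpha)$ plus a constant independent of $\alpha$. Slopes $a$ occur in an equilibrium if and only if each $a^b$ minimizes $K^b$ over admissible slopes. In that case, any constant fees giving every source zero expected utility complete the equilibrium. In every equilibrium, each source has zero expected utility.*

*Proof.* The cheapest fees make (3) an equality. We have
$$\mathbb E\,\hat v_s=v_s(\mathbf a_s)+\pi_{ls}^b(\alpha_l,a_l^{-b})\big(v_s(t_s)-v_s(\mathbf a_s)\big).$$
Take expectations in (3) and subtract the true expected fine, which is $\alpha_l\big(v_l(t_l)+\sum_{s\ne l}\xi_{ls}^bv_s(t_s)\big)$. The resulting payment is
$$Q_l^b(\alpha)+\sum_{j\ne b}\Big(a_l^j\sum_{s\ne l}\xi_{ls}^jv_s(\mathbf a_s)-\underline c_l^j\Big).$$
This proves the first claim, and shows that equilibrium slopes minimize $K^b$.

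At $\alpha=a^b$, the right side of (3) is a number $q_l$ that depends on neither $T$ nor $b$. Constant fees summing to $q_l$ are therefore cheapest for every aggregator. They give $l$ zero utility, and together with minimizing slopes they form an equilibrium.

Finally, in any equilibrium $c_l^b(T)\ge q_l-\sum_{j\ne b}\underline c_l^j$ for all $T$, with equality whenever $T$ has positive probability. Hence $c_l^b(T_l^b)=\underline c_l^b$ almost surely, and these fees sum to $q_l$. ∎

## IV. Generalized Nash Equilibria in the Data Market

We begin with a lemma on marginal prices, stated generally enough to be used again in Section V. Let $k_s$ and $r_s$ be convex, continuously differentiable functions on $\mathcal E_s$ with $k_s'\ge0>r_s'$. They represent the cost of effort and the fine per unit of slope. The social cost is then $\mathcal L=\sum_bG^b+\sum_sk_s$. In the present section, $k_s(e_s)=e_s$ and $r_s=\sigma_s^2$.

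Say that slopes $a\ge0$ *support* $e$ if $k_s'(e_s)+\mathbf a_sr_s'(e_s)=0$ for every $s$. For $u\in\mathcal E$, put
$$J^b(u)=G^b(u)+\sum_s\big(k_s(u_s)+\mathbf a_s^{-b}r_s(u_s)\big). \tag{6}$$

**Lemma 2.** *Let Assumption 2 hold.*

1. *Suppose $a$ supports $e$ and the following conditions hold for all $b$ and $s$. Then $e$ is efficient.*
   - *(i) If $e_s<\sup\mathcal E_s$, then $\partial_sJ^b(e)\ge0$.*
   - *(ii) If $e_s>0$ and $a_s^b>0$, then $\partial_sJ^b(e)\le0$.*
2. *Every efficient $e$ is supported by slopes for which $e$ minimizes every $J^b$ over $\mathcal E$.*

*Proof.* If $a$ supports $e$, then
$$\partial_sJ^b(e)=\partial_sG^b(e)-a_s^br_s'(e_s),\qquad \sum_b\partial_sJ^b(e)=\partial_s\mathcal L(e). \tag{7}$$
When $a_s^b=0$, the first identity already gives $\partial_sJ^b(e)\le0$. Summing over $b$, we find $\partial_s\mathcal L(e)\ge0$ whenever $e_s$ can be raised, and $\partial_s\mathcal L(e)\le0$ whenever it can be lowered. Since $\mathcal L$ is convex, part 1 follows.

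For part 2, let $\theta_s^b=\partial_sG^b(e)/\sum_j\partial_sG^j(e)$. If the denominator is zero, then so is each of its terms, and we take $\theta_s^b=1/M$. The slopes
$$a_s^b=\theta_s^b\,k_s'(e_s)/|r_s'(e_s)|$$
are non-negative and support $e$. By (7), $\partial_sJ^b(e)=\theta_s^b\,\partial_s\mathcal L(e)$. The convex function $J^b$ therefore inherits the first-order conditions for a minimum over the box $\mathcal E$. ∎

### A. Proportional Inspection

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $M$, $N$ and $\xi\ge0$ be arbitrary, and let inspection be proportional.*

1. *An equilibrium in the sense of Definition 2 exists. An effort profile occurs in some equilibrium if and only if it is efficient. In every equilibrium, each source's expected payment equals her effort.*
2. *Suppose losses are linear. Then $\gamma^b$ is the unique optimal slope vector in $P_b(c,a)$, for every profile $(c,a)$ against which it is admissible. If $\underline a_s<\boldsymbol\gamma_s<\overline a_s$ for all $s$, then $a=\gamma$ in every equilibrium.*

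The theorem should be compared with the system $a=\gamma+\Xi a$ that [1] derives for public offers, where
$$(\Xi a)_s^b=\sum_{j\ne b}\sum_{l\ne s}a_l^j\xi_{ls}^j .$$
That system has a non-negative solution only if $\Xi$ has spectral radius below one. Proportional inspection removes the term $\Xi a$. Subject to admissibility, an aggregator simply sets his slopes equal to his demands, and he need not know his rivals' estimators or demands to do so.

*Proof.* Every excess vanishes, so (4) and (5) give
$$K^b(\alpha)=J^b(\mu(t)). \tag{8}$$
This holds for all admissible deviations, including large changes to many offers at once.

Let $e$ be efficient, and take the slopes from Lemma 2(2). They are admissible and induce $e$. By (8), each $a^b$ minimizes $K^b$, so Lemma 1 gives an equilibrium. Since an efficient profile exists, so does an equilibrium.

Conversely, consider an equilibrium with efforts $e$. Its slopes support $e$. If $e_s<\sup\mathcal E_s$, any aggregator can raise $e_s$ slightly by raising his slope. If $e_s>0$ and $a_s^b>0$, aggregator $b$ can lower it slightly. By (8), conditions (i) and (ii) of Lemma 2 hold, so $e$ is efficient. The statement about payments is part of Lemma 1.

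For linear losses,
$$J^b(u)=\sum_s\big(u_s+(\gamma_s^b+\mathbf a_s^{-b})\,\sigma_s^2(u_s)\big).$$
If $\gamma^b$ is admissible, the unique minimizer is $u_s=\mu_s(\gamma_s^b+\mathbf a_s^{-b})$, which corresponds to $\alpha=\gamma^b$.

If $\underline a_s<\boldsymbol\gamma_s<\overline a_s$, the efficient effort $\mu_s(\boldsymbol\gamma_s)$ is unique and interior. Every equilibrium thus has $\mathbf a_s=\boldsymbol\gamma_s$. Condition (i) and (7) give $a_s^b\ge\gamma_s^b$ for every $b$, so equality holds throughout. ∎

### B. Conditions for Social Inefficiency

One might hope that a simpler rule would do nearly as well, such as inspecting every offer with probability $1/M$. The next theorem excludes this.

**Theorem 2.** *Fix $M$, $N$ and $\xi$, and a continuous inspection rule that is not proportional. For every $R\ge1$ there is a market with no equilibrium of social cost at most $R\min\mathcal L$. The market has linear losses, unbounded effort sets, and $\boldsymbol\gamma_s>\underline a_s$ for all $s$.*

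The scoring coefficients are fixed here, while the demands and effort functions vary. This describes a designer who can read the contracts but knows neither what the data is for nor what it costs. For that designer, Theorems 1 and 2 give a dichotomy among continuous rules. Proportional inspection makes even the worst equilibrium optimal, and no other rule gives a finite guarantee even for the best.

*Proof.* Let $\bar\xi$ be the largest coupling coefficient. Definition 1 gives
$$|D_{ls}^b(a_l)|\le\bar\xi\,\mathbf a_l,\qquad D_{ls}^b(a_l)\ge-\bar\xi\,a_l^b. \tag{9}$$

We first derive a necessary condition for equilibrium when losses are linear and efforts are unbounded. If $b$ changes only his slope for $s$, then up to a constant
$$K^b=\mu_s(t_s)+\theta v_s(t_s),\qquad \theta=\gamma_s^b+\mathbf a_s^{-b}+\sum_{l\ne s}D_{ls}^b(a_l).$$
By (2), the derivative is $(t_s-\theta)|v_s'(t_s)|$. Minimizing over $t_s\ge\max\{\underline a_s,\mathbf a_s^{-b}\}$ shows that every equilibrium satisfies
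$$a_s^b=\max\Big\{\gamma_s^b+\sum_{l\ne s}D_{ls}^b(a_l),\ \ \underline a_s-\mathbf a_s^{-b},\ \ 0\Big\}. \tag{10}$$

We use the following markets. Given a source $l$, a vector $z\in\mathbb R_{>0}^M$ and a small $\varepsilon>0$, set $\gamma_l^j=z^j$, and set $\gamma_i^j=\varepsilon$ for all $i\ne l$. For scales $\kappa_i>0$, let
$$\sigma_i^2(e_i)=\frac{\kappa_i^2}{e_i+\kappa_i\varepsilon}.$$
Then
$$\underline a_i=\varepsilon^2,\qquad \mu_i(t)=\kappa_i(\sqrt t-\varepsilon),\qquad v_i(t)=\kappa_i/\sqrt t .$$
We take $\varepsilon$ small enough that every demand exceeds $\varepsilon^2$.

*Case 1: some excess takes a positive value.* By continuity, $D_{ls}^b(z)>0$ for some $b$, some $l\ne s$ and some $z\in\mathbb R_{>0}^M$. Take $\kappa_i=\boldsymbol\gamma_i^{-1/2}$. The efforts $\mu_i(\boldsymbol\gamma_i)$ show that $\min\mathcal L\le2N$.

Suppose that, along a sequence $\varepsilon\to0$, there are equilibria of cost at most $2NR$. Every effort is then at most $2NR$, so for $i\ne l$,
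$$\mathbf a_i\le\big(2NR\sqrt{M\varepsilon}+\varepsilon\big)^2=O(\varepsilon).$$
By (9), every excess evaluated at such an $a_i$ is $O(\varepsilon)$. Equation (10) at source $l$ now gives $a_l\to z$. At source $s$ it gives
$$a_s^b\ge D_{ls}^b(a_l)-O(\varepsilon)\ \longrightarrow\ D_{ls}^b(z)>0 .$$
This contradicts $\mathbf a_s=O(\varepsilon)$. Hence every sufficiently small $\varepsilon$ gives the required market.

*Case 2: all excesses are non-positive everywhere.* The rule is continuous and not proportional, so $D_{ls}^b(z)<0$ for some $b$, some $l\ne s$ and some $z\in\mathbb R_{>0}^M$. Take $\kappa_s=\kappa$ and $\kappa_i=1$ for $i\ne s$. We show that no equilibrium exists for suitable $\varepsilon$ and $\kappa$.

In any equilibrium, (10) gives $a_i^j\le\gamma_i^j$ for all $i$ and $j$. Then (9) and (10) give $a_l=z+O(\varepsilon)$, uniformly in $\kappa$. Fix $\varepsilon\le1/4$ so small that $N\bar\xi\varepsilon\le1/4$, and that $\varepsilon+D_{ls}^b(a_l)<0$ for every such $a_l$. By (10),
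$$a_s^b\le\varepsilon^2\le\varepsilon/4 .$$

Let $b$ deviate to $\alpha_s=\varepsilon/2$ and $\alpha_i=\varepsilon^2$ for $i\ne s$. This is admissible. By (9), the coefficient of $v_s(t_s)$ in $K^b(\alpha)$ satisfies
$$\theta:=\varepsilon+\mathbf a_s^{-b}+\sum_{i\ne s}D_{is}^b(\alpha_i,a_i^{-b})\ \ge\ t_s+\varepsilon/4 .$$
Also $t_s-\mathbf a_s\ge\varepsilon/4$ and $t_s\le M\varepsilon$. The terms of $K^b(\alpha)-K^b(a^b)$ that contain $\mu_s$ or $v_s$ therefore sum to
$$\int_{\mathbf a_s}^{t_s}(t-\theta)\,\frac{\kappa}{2t^{3/2}}\,dt\ \le\ -\frac{\kappa\,\varepsilon^2}{32\,(M\varepsilon)^{3/2}} .$$

The remaining terms involve $\mu_i$ and $v_i$ for $i\ne s$, at arguments in $[\varepsilon^2,\boldsymbol\gamma_i]$. By (9) their coefficients are bounded, so these terms are bounded independently of $\kappa$ and of the equilibrium. For large $\kappa$ the deviation is profitable, a contradiction. ∎

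The theorem is a worst-case statement. In a fixed market, a little excess transparency does little harm. Take linear losses, unbounded efforts and $\boldsymbol\gamma_s>\underline a_s$. Mix public offers, with weight $\nu$, and proportional inspection, with weight $1-\nu$. The excess is then $\nu\sum_{j\ne b}a_l^j\xi_{ls}^j$, which does not depend on $b$'s slopes. Thus $K^b$ is separable, and (10) is also sufficient for equilibrium. It reads
$$a=\gamma+\nu\,\Xi a,$$
which passes from the efficient slopes at $\nu=0$ to the system of [1] at $\nu=1$.

### C. The Role of Beliefs

Passive beliefs are unconvincing when a principal who changes one offer would also want to change the others. A *wary* agent [10] therefore assumes that the unseen offers are optimal given her own. With linear losses and a common scoring estimator, proportional inspection removes this objection.

**Proposition 1.** *Suppose losses are linear and $\xi^b=\xi$ for all $b$. Let $l$ see all of $b$'s slopes with probability $a_l^b/\mathbf a_l$, and none otherwise. In Definition 2, replace the beliefs of a source who has not inspected the deviator by an arbitrary function of the slope and fee he offers her. In any resulting equilibrium, whatever acceptable offer $b$ makes to $l$, his equilibrium offers to the other sources remain optimal.*

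*Proof.* Let $\varphi_l$ be the fee when $l$ does not inspect $b$. Her IR constraint in that event restricts only the pair $(\alpha_l,\varphi_l)$.

Put $\pi_l=\alpha_l/t_l$ and $C_l=\sum_{j\ne b}\underline c_l^j$. Let $h_l=v_l(t_l)+\sum_{s\ne l}\xi_{ls}v_s(t_s)$ be her true expected fine per unit of slope. When she inspects, the least acceptable fee is $\mu_l(t_l)+t_lh_l-C_l$. Since $\pi_lt_l=\alpha_l$, the expected payment is
$$\pi_l\big(\mu_l(t_l)+t_lh_l-C_l\big)+(1-\pi_l)\varphi_l-\alpha_lh_l=\pi_l\big(\mu_l(t_l)-C_l\big)+(1-\pi_l)\varphi_l .$$
This depends only on $(\alpha_l,\varphi_l)$. The loss is also a sum over sources, so $b$ solves $N$ independent problems. ∎

In this setting, passive beliefs are wary. Moreover, a source who revises her beliefs only when they conflict with optimal play must hold passive beliefs. We do not claim efficiency for arbitrary beliefs.

## V. Interacting Efforts

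In many peer prediction mechanisms, a source's best effort depends on the efforts of her peers. We now extend proportional inspection to this case.

Let each $\mathcal E_s=[0,e_s^{\max}]$ be bounded, and keep Assumption 2. Effort costs $k_s(e_s)$, and the expected payment from $b$ to $s$ is $c_s^b-a_s^bm_s(e)$. The score $m_s$ is common to all aggregators.

**Assumption 3.** The functions $k_s$ and $m_s$ are twice continuously differentiable. They satisfy $k_s'\ge0$, $k_s''\ge\lambda_s\ge0$, $\partial_sm_s<0$ and $\partial_s^2m_s\ge0$.

An aggregator may now revise his slope as well as his fee after inspection. For each source $l$, he chooses a *sealed* contract $(\alpha_l^0,\varphi_l^0)$ with $\alpha_l^0\ge0$. He also chooses an *open* contract $(\alpha_l^1,\varphi_l^1)\in\mathbb R^2$, which applies if she inspects him. The two contracts carry recommended efforts $u_l^0,u_l^1\in\mathcal E_l$.

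Fix efforts $e$ and contracts $(c,a)$ with $a\ge0$, and let $b$'s rivals use these contracts whether or not they are inspected. Independently across sources, $l$ sees $b$'s whole plan with probability
$$\pi_l=\alpha_l^0/t_l,\qquad t_l=\alpha_l^0+\mathbf a_l^{-b},$$
where $\pi_l=0$ if $t_l=0$. Her effort $U_l$ is $u_l^1$ with probability $\pi_l$, and $u_l^0$ otherwise.

Passive beliefs now mean that a source who has not inspected $b$ expects her peers to exert $e_{-l}$. In the two states she therefore evaluates her score by
$$r_l^0(u)=m_l(u,e_{-l}),\qquad r_l^1(u)=\mathbb E\,m_l(u,U_{-l}).$$
A plan is *feasible* if, for all $l$ and $i\in\{0,1\}$,
$$k_l'(u_l^i)+(\alpha_l^i+\mathbf a_l^{-b})\,(r_l^i)'(u_l^i)=0, \tag{11}$$
$$\varphi_l^i+\mathbf c_l^{-b}\ \ge\ k_l(u_l^i)+(\alpha_l^i+\mathbf a_l^{-b})\,r_l^i(u_l^i). \tag{12}$$
Condition (11) is the analogue of admissibility. It forces the total slope to be non-negative, so by convexity the recommended effort is optimal. Condition (12) is IR.

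We call $(e,c,a)$ an *equilibrium* if, for every $b$, using $(e,c^b,a^b)$ in both states is a feasible plan of least expected cost. Contracts are thus not revised on the equilibrium path, although a deviator may revise them.

Define
$$\overline a_l=\max_{\mathcal E}\frac{k_l'}{|\partial_lm_l|},\qquad H_{ls}=\max_{\mathcal E}|\partial_l\partial_sm_l| .$$

**Theorem 3.** *Under Assumptions 2 and 3, every equilibrium of this market is efficient. Suppose in addition that*
$$\sum_l\sum_{s\ne l}\overline a_lH_{ls}\,\rho_l\rho_s\ \le\ \sum_s\lambda_s\rho_s^2\qquad\text{for all }\rho\in\mathbb R_{\ge0}^N. \tag{13}$$
*Then every efficient effort profile occurs in an equilibrium, for every number of aggregators.*

Condition (13) is a diagonal dominance condition of the kind used to obtain uniqueness in concave games [15]. It concerns only the game among the sources. It holds automatically if each score is the sum of a function of own effort and a function of the peers' efforts.

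*Proof.* Define $J^b$ by (6) with $r_s=r_s^0$, and put $\delta_l=r_l^1-r_l^0$. By independence, the true expected payment to $l$ in state $i$ is $\varphi_l^i-\alpha_l^ir_l^1(u_l^i)$. With equality in (12), this is
$$k_l(u_l^i)+\mathbf a_l^{-b}r_l^0(u_l^i)-\mathbf c_l^{-b}+\begin{cases}-\alpha_l^0\,\delta_l(u_l^0),&i=0,\\ \mathbf a_l^{-b}\,\delta_l(u_l^1),&i=1.\end{cases}$$
Proportional inspection gives
$$(1-\pi_l)\alpha_l^0=\pi_l\mathbf a_l^{-b}=t_l\pi_l(1-\pi_l).$$
Up to the constant $-\sum_l\mathbf c_l^{-b}$, the least cost of the plan is therefore
$$\mathbb E\,J^b(U)+\sum_lt_l\pi_l(1-\pi_l)\big(\delta_l(u_l^1)-\delta_l(u_l^0)\big). \tag{14}$$

*Efficiency.* In an equilibrium, (11) says that $a$ supports $e$. Consider plans with $u^0=u^1=u$, for which (14) equals $J^b(u)$. The open slopes can always be chosen to satisfy (11). Such a plan is therefore available exactly when the sealed slopes
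$$\alpha_l^0=\frac{k_l'(u_l)}{|(r_l^0)'(u_l)|}-\mathbf a_l^{-b}$$
are non-negative. Each is continuous and non-decreasing in $u_l$, and equals $a_l^b$ at $u_l=e_l$. Within $\mathcal E$, aggregator $b$ can thus raise any coordinate, and can slightly lower any coordinate with $a_l^b>0$. Conditions (i) and (ii) of Lemma 2 follow, so $e$ is efficient.

*Existence.* Let $e$ be efficient. Take the slopes from Lemma 2(2), and take fees with $\mathbf c_l=k_l(e_l)+\mathbf a_lm_l(e)$. The proposed plan is feasible, and (14) takes the value $J^b(e)$ there.

Consider any other feasible plan, and put $\rho_s=\big(\mathbb E(U_s-e_s)^2\big)^{1/2}$. Since $e$ minimizes $J^b$ and $k_s''\ge\lambda_s$,
$$\mathbb E\,J^b(U)\ \ge\ J^b(e)+\tfrac12\sum_s\lambda_s\rho_s^2 .$$

To bound the second term of (14), we use three estimates. First, (11) gives $t_l\le\overline a_l$. Second, the mean value theorem gives
$$|\delta_l'|\le\sum_{s\ne l}H_{ls}\,\mathbb E|U_s-e_s|\le\sum_{s\ne l}H_{ls}\rho_s .$$
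Third,
$$\pi_l(1-\pi_l)\,|u_l^1-u_l^0|=\sqrt{\pi_l(1-\pi_l)\operatorname{Var}U_l}\ \le\ \rho_l/2 .$$
The second term of (14) is thus at least $-\frac12\sum_l\sum_{s\ne l}\overline a_lH_{ls}\rho_l\rho_s$. By (13), expression (14) is at least $J^b(e)$, so no deviation is profitable. ∎

**Example (output agreement).** Each of $N\ge2$ sources labels a binary item correctly with probability $(1+q+e_s)/2$, independently, where $0\le e_s\le1-q$. Effort costs $\lambda e_s^2/2$, and a source is fined for disagreeing with a uniformly chosen peer. Then
$$m_s(e)=\frac12-\frac{q+e_s}{2(N-1)}\sum_{l\ne s}(q+e_l),\qquad \overline a_l=\frac{2\lambda(1-q)}{q},\qquad H_{ls}=\frac1{2(N-1)} .$$
The left side of (13) is at most $\lambda\frac{1-q}{q}\sum_s\rho_s^2$. For $1/2\le q<1$, equilibria therefore exist and are all efficient, whatever the numbers of sources and aggregators.

## VI. Closing Remarks

The failures of existence and efficiency found in [1] can be removed without changing the form of the contracts. Under passive beliefs, it is enough to let each source inspect the aggregators in proportion to their shares of her exposure. Within the class of continuous rules studied here, no other choice gives a bounded guarantee.

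The rule does not decide who pays, since a constant can be moved from one aggregator's fee to another's without changing any incentive. Our analysis also uses common knowledge to set the fees. With linear losses, the optimal slopes depend only on an aggregator's own demands, so setting fees under private demands is a natural next question.

## Appendix

Throughout the Appendix, the market is that of Theorem 1.

### A. Non-Negative Payments

**Proposition 2.** *Add the constraint of [1] that each aggregator's expected payment to each source is non-negative. There is an efficient equilibrium in which no source gains in expectation by dropping any subset of her contracts. Moreover, every equilibrium in which no source gains by dropping a single contract is efficient.*

*Proof.* Take equilibrium slopes from Theorem 1, and choose constant fees so that $b$ pays $s$ the expected amount $e_sa_s^b/\mathbf a_s$. This is an equilibrium by Lemma 1. It satisfies the new constraint, which only removes deviations.

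Suppose $s$ keeps contracts of total slope $\theta\mathbf a_s$, where $0\le\theta\le1$, and exerts effort $u$. Since $e_s$ minimizes $u+\mathbf a_s\sigma_s^2(u)$, her utility is
$$\theta\big(e_s+\mathbf a_s\sigma_s^2(e_s)-\mathbf a_s\sigma_s^2(u)\big)-u\ \le\ \theta u-u\ \le\ 0 .$$
This proves the first claim.

For the second, Lemma 1 shows that $b$'s least payment for effort $u_s$ is now $\max\{F_s(u_s),0\}$, where
$$F_s(u_s)=u_s+\mathbf a_s^{-b}\sigma_s^2(u_s)+\text{constant}.$$
The function $F_s$ is non-decreasing on the efforts that $b$ can induce. Raising an effort therefore increases the payment by no more than it increases $F_s$, and condition (i) of Lemma 2 still holds.

Now let $a_s^b>0$ and $e_s>0$. If $b$'s expected payment to $s$ were zero, she could drop his contract at no loss. She could then gain at rate $a_s^b/\mathbf a_s$ by lowering her effort. By hypothesis, the payment must therefore be positive. The constraint is then slack for small reductions of $e_s$, so condition (ii) holds and Lemma 2 applies. ∎

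### B. Offers That Risk Refusal

Like [1], Definition 2 treats IR as a constraint. The equilibria survive if an aggregator may gamble on not being inspected.

**Proposition 3.** *Suppose aggregators may violate (3), in which case the source refuses. Suppose any refusal cancels the market and gives each aggregator total cost $\Lambda$. Every equilibrium of Theorem 1 with constant fees remains an equilibrium for all sufficiently large $\Lambda$.*

*Proof.* Let $K(\alpha)$ be $b$'s least expected cost subject to (3), and let $K^*$ be his equilibrium cost. Given an inspection outcome at which all sources accept, his cost is at least $K(\alpha)+Z$, where
$$Z=\sum_l\sum_{s\ne l}\Big(w_{ls}(\alpha_l,a_l^{-b})\,\mathbf 1\{s\in T_l^b\}-\alpha_l\xi_{ls}^b\Big)\big(v_s(t_s)-v_s(\mathbf a_s)\big).$$
His expected cost is thus at least $\mathbb E\min\{K(\alpha)+Z,\Lambda\}$.

Under proportional inspection, the first factor in each summand has mean zero and mean absolute value $2w_{ls}\pi_{ls}^b(1-\pi_{ls}^b)$. Hence $\mathbb EZ=0$ and
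$$\mathbb E|Z|\le B:=2\sum_l\sum_{s\ne l}\sum_{j\ne b}a_l^j\xi_{ls}^j\,\sigma_s^2(0),$$
a bound that does not depend on $\alpha$.

Take $\Lambda\ge K^*+B$. A deviation with $K(\alpha)\ge K^*+B$ then costs at least $\min\{K(\alpha),\Lambda\}-B\ge K^*$. By (8), the remaining deviations have bounded efforts, and hence bounded slopes. For large $\Lambda$ they all satisfy $K(\alpha)+Z\le\Lambda$, so they cost at least $K(\alpha)\ge K^*$. ∎
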